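\documentclass[aps,prl,onecolumn,11pt]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mpp}{\mu_{\mathrm{pp}}}
\newcommand{\mI}{\mu_{\mathrm{I}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{Simple orbits and the discrete Laplacian spectrum of random geometric graphs of large mean degree in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Laplacian spectrum of a random geometric graph (RGG) has Dirac peaks at the integers, produced by adjacent vertices with the same neighbors. We prove that for Euclidean RGGs in any dimension $d\ge2$ these Type-I orbits account for asymptotically all of the discrete spectrum when the mean degree is large. In the large network limit at mean degree $k$, the total weight of all peaks, integer or not, is asymptotic to $c_dk^{1-d}$ as $k\to\infty$, with $c_2=\pi^2/16$ and $c_3=8/9$. All other mechanisms together contribute $O(k^{2-2d+\eta})$ for every $\eta>0$, and the rest of the limiting spectral measure is continuous. The proof rests on a probabilistic unique continuation principle. It also shows that at a fixed small connection radius, with probability tending to one, the only eigenvectors that vanish on a ball of that radius are those of Type-I orbits.
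\end{abstract}
\maketitle

The spectrum of a network connects its structure with the processes that run on it, and a central aim of the subject is to say which structures are responsible for which spectral features. One direction of this correspondence is well understood for symmetry: a symmetric motif carries eigenvectors that vanish on the rest of the network, and a motif that recurs produces a Dirac peak~\cite{MS}. The converse is much harder. To show that symmetry explains the discrete part of a spectrum, one has to control every other way in which an eigenvector could be confined, for every eigenvalue and on sets of every size and shape. The question is particularly natural for random geometric graphs (RGGs), the basic model of spatial networks~\cite{Penrose,Barthelemy}. Nyberg, Gross and Bassler~\cite{NGB} observed that their Laplacian spectra consist of peaks at the integers over a seemingly continuous background. They attributed most of the weight of the peaks to the simplest orbits, and counted these orbits exactly in one dimension. Dettmann and Knight~\cite{DK} studied how the abundance of orbits depends on the dimension, and Schaefer and Drossel~\cite{SD} examined both parts of the two-dimensional spectrum numerically. A count of orbits, however, bounds the discrete part only from below. Here we prove a matching upper bound at large mean degree, in every dimension $d\ge2$.

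The closest rigorous work concerns lattices. For percolation clusters the peaks are dense and come from finitely supported eigenvectors~\cite{Chayes,Veselic,LV}. Bordenave, Sen and Vir\'ag~\cite{BSV} showed that the adjacency spectrum of supercritical bond percolation on $\Z^2$ nevertheless has a nonzero continuous part, and Knowles and Polzer~\cite{KP} bounded the continuous part from below for lattices with randomly attached graphs. For Bernoulli potentials on a full lattice, Ding and Smart~\cite{DS} and Ganguly and Nachmias~\cite{GN} proved that eigenvectors have large support. Their arguments use the lattice structure to solve the eigenvalue equation one vertex at a time, a device that we do not have in an RGG. We know of no earlier proof that the limiting spectrum of an RGG has any continuous part.

An RGG is obtained by placing $N$ independent uniform points on the unit torus of dimension $d$ and joining those at Euclidean distance less than $r$. Its Laplacian acts by $(\Lap f)(v)=\sum_{u\sim v}(f(v)-f(u))$. As in Ref.~\cite{NGB}, there are two large network limits. In the \emph{intensive} limit $r$ is fixed. In the \emph{extensive} limit the mean degree $k=\omega_dNr^d$ is fixed, where $\omega_d$ is the volume of the unit ball. In the latter case, with lengths measured in units of $r$, the graph seen from a typical vertex converges locally to the graph with connection radius one on $X\cup\{0\}$, where $X$ is a Poisson process of intensity $\rho=k/\omega_d$ in $\R^d$. The Laplacian of a locally finite graph is essentially self-adjoint on finitely supported vectors~\cite{Woj}. By the standard argument for local limits~\cite{BL,BSV}, the ensemble-averaged spectrum therefore converges weakly to the probability measure
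\begin{equation}
\mu(I)=\E\,\langle e_0,\one_I(\Lap)e_0\rangle ,
\end{equation}
where $e_v$ is the unit vector at $v$. Its \emph{discrete part} $\mpp$ is the sum of all its atoms, and its \emph{continuous part} is $\mu-\mpp$.

Call two adjacent vertices \emph{twins} if their other neighbors coincide. The classes of mutual twins are the Type-I orbits of Ref.~\cite{NGB}. If $u$ and $v$ are twins, then $e_u-e_v$ is an eigenvector with eigenvalue $\deg u+1$. If the origin has $Z$ twins, the projection onto the closed span of these vectors has diagonal entry $Z/(Z+1)$ there. The contribution of Type-I orbits to the spectrum is thus
\begin{equation}
\mI=\E\Big[\frac{Z}{Z+1}\,\delta_{\deg 0+1}\Big].
\end{equation}

This measure is easily evaluated for large $k$. Write $B(x,a)$ for the open ball. For $|x|<1$ the excluded neighborhood $B(0,1)\triangle B(x,1)$ has volume
\[
\Delta(x)=4\omega_{d-1}\int_0^{|x|/2}(1-t^2)^{(d-1)/2}\,dt=2\omega_{d-1}|x|+O(|x|^3),
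\]
and $\Delta(x)\ge c|x|$. Vertices at $0$ and $x$ are twins exactly when this region is empty. We use the Mecke formula~\cite{LP}, by which the expectation of a sum over $j$ distinct points of $X$ is $\rho^j$ times an integral over $j$ points added to $X$. It gives $\E Z(Z-1)\le C\rho^2\int|x|^de^{-c\rho|x|}dx=O(\rho^{2-2d})$. Since $0\le Z/2-Z/(Z+1)\le Z(Z-1)$, a second application gives
\begin{equation}\label{eq:muI}
\mI=\frac{\rho}{2}\int_{|x|<1}e^{-\rho\Delta(x)}\,\mathrm{Law}\big[2+\Poi\big(k-\tfrac12\rho\Delta(x)\big)\big]\,dx+O(k^{2-2d})
\end{equation}
in total variation. The weight of the first term is $c_dk^{1-d}(1+O(k^{-2}))$, where
\begin{equation}
c_d=\frac{d!}{2}\Big(\frac{\omega_d}{2\omega_{d-1}}\Big)^d,\qquad c_2=\frac{\pi^2}{16},\qquad c_3=\frac89 .
\end{equation}
Our main result is that there is almost nothing else in the discrete part.

\begin{theorem}\label{thm:ext}
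Fix $d\ge2$ and $\eta>0$. The measure $\mpp-\mI$ is nonnegative, and its total weight is $O(k^{2-2d+\eta})$ as $k\to\infty$. Consequently
\begin{equation}
\mpp(\R)=c_d\,k^{1-d}+O(k^{-d+\eta}),
\end{equation}
and the envelope $\mpp/\mpp(\R)$ of the peaks is within total variation distance $O(k^{-1/2})$ of the law of $2+\Poi(k)$.
\end{theorem}

In particular the weight of the continuous part tends to one. The assumption $d\ge2$ is necessary, because in one dimension all components are finite and $\mu=\mpp$. The remainder $\mpp-\mI$ is never zero. For instance, a component that is a path on four vertices gives peaks at $2\pm\sqrt2$. The same method yields a statement about the intensive limit.

\begin{theorem}\label{thm:int}
Fix $d\ge2$ and $0<r\le1/(100d)$. With probability tending to one as $N\to\infty$, every Laplacian eigenvector that vanishes at all the vertices in some ball of radius $r$ is a linear combination of vectors $e_u-e_v$ with $u,v$ twins. If $d\ge3$, then with probability tending to one no eigenvector vanishes on such a ball.
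\end{theorem}

We begin the proofs by reducing Theorem~\ref{thm:ext} to a statement about finitely supported eigenvectors. The boundary counting argument is standard~\cite{Veselic,LV}.

\begin{lemma}\label{lem:reduce}
Let $p_*$ be the probability that the origin lies in the support of a finitely supported eigenvector that is constant on each Type-I orbit. Then $\mpp\ge\mI$ and $(\mpp-\mI)(\R)\le p_*$.
\end{lemma}

\begin{proof}
Fix $\lambda$, and let $\mathcal H$ be the orthogonal complement in $\ker(\Lap-\lambda)$ of its finitely supported vectors. Let $Q$ be a cube. If $g\in\mathcal H$ vanishes within distance one of $\partial Q$, then $g\one_Q\in\ker(\Lap-\lambda)$, so $\|g\one_Q\|^2=\langle g,g\one_Q\rangle=0$. Hence, if $P_{\mathcal H}$ is the projection onto $\mathcal H$, the rank and the trace of $\one_QP_{\mathcal H}\one_Q$ are at most the number of vertices within distance one of $\partial Q$. The expected trace is $\rho\vol(Q)\,\E\langle e_0,P_{\mathcal H}e_0\rangle$, and letting $Q$ grow shows that $\E\langle e_0,P_{\mathcal H}e_0\rangle=0$.

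Averaging over Type-I orbits commutes with $\Lap$ and preserves finiteness of support. The closed span of the finitely supported vectors in $\ker(\Lap-\lambda)$ is therefore the orthogonal sum of a space spanned by twin differences, which contributes $\mI(\{\lambda\})$, and a space $\mathcal F_\lambda$ spanned by finitely supported eigenvectors constant on orbits. The spaces $\mathcal F_\lambda$ are mutually orthogonal. So the sum of $\langle e_0,P_{\mathcal F_\lambda}e_0\rangle$ over the atoms $\lambda$ of $\mu$ is at most one, and it is zero outside the event defining $p_*$.
\end{proof}

The bound on $p_*$ has three parts. We first show that a sparse support has to thin out very quickly with distance. We then show that an abrupt transition from a dense support to a nearly empty ball is extremely unlikely. Together with a contour argument, these facts exclude dense finite supports of all sizes. Only supports with few points remain, and these can be examined directly.

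From now on $X$ is a Poisson process of large intensity $\rho$ on $\R^d$ or, for Theorem~\ref{thm:int}, on the torus of side $1/r$. The connection radius is one. Set
\[
\beta=\frac1{10d^2},\qquad \eps=\rho^{-10\gamma},
\]
where $\gamma>0$ is sufficiently small in terms of $d$, $\eta$ and, on the torus, $r$. Positive constants $c,C$ may depend on these parameters but not on $\rho$. We write $A(z,a)=\{u:||u-z|-1|\le a\}$ for the shell of points whose unit spheres pass within distance $a$ of $z$. To a real function $g$ on the vertices we associate the \emph{field}
\begin{equation}
F_g(x)=\sum_u g(u)\,\one_{B(u,1)}(x),
\end{equation}
defined at all points of space. If $g(v)=0$ at a vertex $v$, the equation $(\Lap-\lambda)g(v)=0$ reads $F_g(v)=0$, whatever the value of $\lambda$.

The field jumps across the unit sphere around each point of $\supp g$. For $d\ge2$ these spheres rarely run close to each other. To quantify this, let
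\[
\kappa(u,u')=|u-u'|^{-1}+\big||u-u'|-2\big|^{-1/2}\quad\text{if }0<|u-u'|\le3,
\]
and $\kappa=0$ otherwise. For $u\ne u'$ and $0<w\le1/10$,
\begin{equation}\label{eq:area}
\area\big(\partial B(u,1)\cap A(u',2w)\big)\le C\min\Big\{w\,\kappa(u,u'),\ \frac{w}{|u-u'|}+\sqrt w\Big\}.
\end{equation}
To see this, let $l=|u-u'|$, and let $t$ be the cosine of the angle at $u$ between $u'$ and a point of the set. Then $|t-l/2|\le3w/l$. On the sphere, $t$ has density at most $C(1-t^2)^{-1/2}$. If $l\le1$, either $3w/l\ge1/4$ or the density is bounded on this interval, so the area is at most $Cw/l$. If $l>1$, then $t\ge1/5$, and the integral of $|1-t|^{-1/2}$ over the interval is at most $C\min\{w|2-l|^{-1/2},\sqrt w\}$. For $l>3$ the set is empty.

\begin{lemma}\label{lem:vol}
There is $c_0=c_0(d)>0$ with the following property. Let $g$ have finite support $T$, let $0<10w\le a\le1/10$, and let $T_0\subset T\cap A(z,a/2)$ consist of points $u$ with $w\sum_{u'\in T}\kappa(u,u')\le c_0a^{d-1}$. Then for every constant $\alpha$,
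\[
\vol\{x\in B(z,a):F_g(x)\ne\alpha\}\ge c\,|T_0|\,w\,a^{d-1}.
\]
\end{lemma}

\begin{proof}
The unit sphere around $u\in T_0$ meets $B(z,3a/4)$ in a set of area at least $ca^{d-1}$. By Eq.~(\ref{eq:area}), at least half of this set is farther than $2w$ from the unit spheres around all other points of $T$. Through each such point draw the radial segment extending a distance $w$ to either side. It lies in $B(z,a)$ and meets no other sphere, so $F_g$ is constant on each of its halves, with values differing by $g(u)\ne0$. On at least one half $F_g\ne\alpha$. Segments belonging to different $u$ are disjoint, and integration in polar coordinates gives the result.
\end{proof}

We next collect the typical properties of $X$ that will be needed. Fix a cubic grid with mesh between $\eps/(20d)$ and $\eps/(10d)$, and call its points \emph{sites}. To each site $z$ attach the auxiliary grid $G_z=z+(\delta\Z^d\cap[-5,5]^d)$, and to each ordered pair $x,x'$ of nearest neighbors in $G_z$ attach the \emph{cell}
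\[
Q_{xx'}=B\Big(x+2\delta_0\frac{x'-x}{\delta},\,\delta_0\Big),\qquad\text{where}\quad\delta=\rho^{-1/(4d^2)},\quad\delta_0=\rho^{-1/(2d)} .
\]
The cells of a site are disjoint, and $Q_{xx'}\subset B(x,3\delta_0)$. The site $z$ is \emph{regular} if the following conditions hold. They depend only on $X\cap B(z,10d)$.

\begin{itemize}
\item[(R1)] Each of the sets $B(z,10d)$, $B(z,\eps)$, $A(z,\eps)$, $Q_{xx'}$, $A(x,3\delta_0)$ and $B(x,1)\triangle B(x',1)$, for nearest neighbors $x,x'\in G_z$, contains between half and twice its expected number of vertices.
\item[(R2)] For every $T\subset X\cap B(z,2)$ and $1\le q\le\rho$, all but at most $\rho^{3\gamma}q$ points $u\in T$ satisfy
\[
\sum_{u'\in T}\kappa(u,u')\le C\sqrt{\rho|T|}+\rho^{1+\gamma}q^{-1/2}.
\]
\item[(R3)] Let $s\ge1$, let $g$ be a function on $X\cap B(z,2)$ with at most $s$ nonzero values, and suppose that $F_g$ vanishes at all but at most $s$ points of $X\cap B(z,1/10)$. Then
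\[
\vol\{x\in B(z,1/10):F_g(x)\ne0\}\le s\rho^{\gamma-1}.
\]
\end{itemize}

\begin{lemma}\label{lem:reg}
Each site is regular with probability at least $1-e^{-\rho^c}$.
\end{lemma}

\begin{proof}
Condition (R1) involves polynomially many Poisson variables with means at least $c\sqrt\rho$, so Chernoff's bound applies.

For (R2), consider the graph on $X\cap B(z,2)$ that joins $u,u'$ when $\kappa(u,u')\ge t$. Since $d\ge2$, we have $\vol\{u':\kappa(u,u')\ge t\}\le C/t^2$. By the Mecke formula, the expected number of matchings with $j$ edges in this graph is at most $(C\rho^2/t^2)^j/j!$, and that of stars with $j$ edges is at most $C\rho\,(C\rho/t^2)^j/j!$. Hence, with the required probability and for all dyadic $t\in[1/4,\rho]$, the degrees are at most $C\rho/t^2+\rho^\gamma$ and matchings have at most $C\rho^2/t^2+\rho^\gamma$ edges. The degree bound extends to all $0<t\le\rho$, since the nonzero values of $\kappa$ are at least $1/3$. Take $t$ dyadic with $\rho q^{-1/2}/2<t\le\rho q^{-1/2}$. Every nonisolated vertex belongs to or is adjacent to a fixed maximal matching, so there are at most $C\rho^{2\gamma}q$ of them. For an isolated $u$,
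\[
\sum_{u'\in T}\kappa(u,u')\le\int_0^t\min\{|T|,\,C\rho/\tau^2+\rho^\gamma\}\,d\tau\le C\sqrt{\rho|T|}+\rho^\gamma t .
\]

For (R3) we use a random sampling argument of the kind in Refs.~\cite{Clarkson,HW}. We may take $s$ to be an integer. For finite sets $T,T'$, let $\Omega(T,T')$ be the set of $x\in B(z,1/10)$ such that $F_{g'}(x)\ne0$ for some $g'$ supported in $T$ whose field vanishes on $T'$. Given $g$ as in (R3), let $T=\supp g$. Among the equations $F_{g'}(v)=0$, at the vertices $v\in B(z,1/10)$ where $F_g$ vanishes, some set of at most $s$ implies the others. Let $T'$ be the corresponding vertices. Then $\Omega(T,T')$ contains the set in (R3) and contains at most $s$ vertices. By the Mecke formula, the expected number of pairs $T,T'\subset X\cap B(z,2)$ of sizes at most $s$ for which $\Omega(T,T')$ has at most $s$ vertices and volume above $s\rho^{\gamma-1}$ is at most
\[
(C\rho)^{2s}\,\Prob\big(\Poi(s\rho^\gamma)\le s\big)\le e^{-s\rho^\gamma/4}.
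\]
Summing over $s$ completes the proof.
\end{proof}

Regularity forces sparse supports to thin out. Put
\[
\Psi(s)=\rho^{4\gamma}\,s\,\big(s^{-1/3}+\sqrt{s/\rho}\,\big).
\]

\begin{lemma}\label{lem:sparse}
If $z$ is regular, $1\le s\le\rho$, and $g$ is as in (R3), then $|\supp g\cap A(z,1/20)|\le\Psi(s)$.
\end{lemma}

\begin{proof}
Let $s_0$ be the number to be bounded, and use (R2) with $T=\supp g$ and $q=s^{2/3}$. We may assume $s_0>2\rho^{3\gamma}q$. Then Lemma~\ref{lem:vol} applies with $a=1/10$, $|T_0|\ge s_0/2$ and $w=c/(\sqrt{\rho s}+\rho^{1+\gamma}s^{-1/3})$. Comparison with (R3) gives $cs_0w\le s\rho^{\gamma-1}$, which implies the claim.
\end{proof}

Let $S$ be the support of an eigenvector. Its field vanishes at all vertices outside $S$. A ball $B(x,R)$ is covered by a bounded number $C_R$ of shells $A(z,1/20)$ around sites in $B(x,R+2)$. If those sites are regular and $1\le s\le\rho$, Lemma~\ref{lem:sparse} therefore gives
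\begin{equation}\label{eq:shrink}
|S\cap B(x,R+4)|\le s\quad\Longrightarrow\quad|S\cap B(x,R)|\le C_R\Psi(s).
\end{equation}

This says nothing when $S$ contains a fixed fraction of the vertices, and that is the main case. Call a site $z$ a \emph{$\sigma$-front} of a function with support $S$ if
\begin{equation}
|S\cap B(z,1/2)|\le\sigma\qquad\text{and}\qquad|S\cap A(z,\eps/2)|\ge\sigma\eps^{-2d}.
\end{equation}
The following unique continuation principle excludes fronts for all eigenvalues at once.

\begin{proposition}\label{prop:front}
Let $\sigma\ge\rho^{1-5\beta/4}$. Let $\Lambda$ be a bounded Borel set, and let $\Lambda'$ be the set of points outside $\Lambda$ within distance one of it. Let $z_1,\dots,z_m$ be sites such that the balls $B(z_i,10d)$ are disjoint and contained in $\Lambda$. The probability that both of the following hold is at most $\vol(\Lambda)\,e^{-m\rho^c}$.
\begin{itemize}
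\item[(a)] All sites within distance one of some $z_i$ are regular, and $|X\cap\Lambda'|\le m\rho^2$.
\item[(b)] There are $\lambda\in\R$ and $f:X\to\R$ such that $(\Lap-\lambda)f=0$ on $X\cap\Lambda$, $|\supp f\cap\Lambda'|\le m\sigma$, and every $z_i$ is a $\sigma$-front of $f$.
\end{itemize}
\end{proposition}

One would like to move the vertices in $B(z_i,\eps)$ and argue that they are unlikely all to land on zeros of $F_f$. However, moving them changes the degrees in $A(z_i,\eps)$, and hence $f$ itself. We therefore discard all the equations that are affected, and first show that the remaining equations have few solutions. This step, in the spirit of a Wegner estimate~\cite{Wegner}, uses fluctuations of the degrees as a random potential. In the second step the moving vertices are revealed one at a time. Revealing equations in sequence, and comparing all energies with one generic energy, are devices also used on the lattice in Ref.~\cite{GN}.

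\begin{proof}
We may assume $\sigma\eps^{-2d}\le C\rho$, since otherwise (a) and (b) are incompatible. Fix a real transcendental number $\lambda_*$. If the entries of a matrix are integer polynomials in $\lambda$ and possibly in other indeterminates, its nullity is smallest at $\lambda=\lambda_*$. Call a real $\lambda$ \emph{exceptional} if the nullity is larger. Exceptional values are roots of a nonzero minor, so each matrix below has at most $|X\cap\Lambda|$ of them.

Define
\[
D=\Lambda\setminus\bigcup_iB(z_i,\tfrac12),\qquad V=\bigcup_i\big(B(z_i,\eps)\cup A(z_i,\eps)\big),\qquad U_0=\bigcup_iB(z_i,2).
\]
Let $W_\lambda$ be the space of functions $g$ supported in $X\cap D$ with $(\Lap-\lambda)g=0$ on $X\cap(\Lambda\setminus V)$. The first step is to show that, outside an event of probability at most $\vol(\Lambda)e^{-m\rho^c}$, condition (a) implies that the restrictions to $U_0$ satisfy
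\begin{equation}\label{eq:dim}
\dim W_\lambda|_{U_0}\le4m\sigma\qquad\text{for all }\lambda\in\R .
\end{equation}

Number the nearest neighbor edges of the grids $G_{z_i}$ as $\{x_j,x_j'\}$, $1\le j\le J$, where $J\le Cm\rho^{1/(4d)}$. Let $X'$ be the set of vertices outside all the cells of these edges. Condition on $X'$ and on the totals $\bar t_j=|X\cap(Q_{x_jx_j'}\cup Q_{x_j'x_j})|$. The numbers $t_j=|X\cap Q_{x_jx_j'}|$ are then independent and binomial with parameters $(\bar t_j,1/2)$. Let $\Lap'$ be the Laplacian of the graph on $X'$, let $\Pi_x$ be multiplication by $\one_{B(x,1)}$, and put
\[
H(t)=\Lap'+\sum_j\big(t_j\Pi_{x_j}+(\bar t_j-t_j)\Pi_{x_j'}\big).
\]
Let $M(t,\lambda)$ be the submatrix of $H(t)-\lambda$ with rows in $\Lambda\setminus V$ and columns in $D$. Call a vertex \emph{ambiguous} if it lies in a cell or in a shell $A(x,3\delta_0)$ with $x\in\bigcup_iG_{z_i}$. At all other vertices the diagonal entries of $H(t)$ and $\Lap$ agree.

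We use three consequences of (a), each of which concerns only the conditioned data.
\begin{itemize}
\item[(i)] There are at most $Cm\rho^{1-1/(4d)}\le m\sigma$ ambiguous vertices.
\item[(ii)] For each $j$, $\bar t_j\ge c\sqrt\rho$, and $\Pi_{x_j}-\Pi_{x_j'}$ has rank at most $b=C\rho\delta$.
\item[(iii)] If $g$ is supported in $X'\cap A(z_i,\eps)$ and $F_g$ vanishes at all points of $X'$ in $B(z_i,1/2)\setminus B(z_i,\eps)$, then $|\supp g|\le\rho^{3/4}$.
\end{itemize}
The first two follow from (R1). For the third, suppose that $s=|\supp g|>\rho^{3/4}$. By (R1), $s\le C\eps\rho$, and the cells of $z_i$ contain fewer than $s$ vertices in total. The unit sphere around each point of $\supp g$ meets $\partial B(z_i,1/4)$. So $\supp g$ is covered by boundedly many shells $A(z,1/20)$, with sites $z$ within distance $1/20$ of $\partial B(z_i,1/4)$. Lemma~\ref{lem:sparse} applies at each of them and gives $s\le C\Psi(s)\le C\rho^{4\gamma}(\rho^{-1/4}+\rho^{-5\gamma})s<s$, a contradiction. By (iii), the space of such $g$ has dimension at most $\rho^{3/4}$.

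Let $U_1$ be the union over $i$ of the balls $B(x,1)$ with $x\in G_{z_i}\cap B(z_i,2)$, and let $U_2$ be the same union with all $x\in G_{z_i}$. Then $U_0\subset U_1$, and all points within distance one of $U_1$ lie in $U_2$. Let $n_*(\lambda)$ be the dimension of the space of vectors in $\ker M(t,\lambda)$ that vanish on $U_2$. It does not depend on $t$. Let $n_j(\lambda)$ be the nullity of $M(t,\lambda)$ when $t_1,\dots,t_j$ have their actual values and the others are indeterminates. A vector in $W_\lambda$ that vanishes at the ambiguous vertices lies in $\ker M(t,\lambda)$. Hence
\begin{equation}\label{eq:split}
\dim W_\lambda|_{U_0}\le m\sigma+\big(n_J(\lambda)-n_0(\lambda)\big)+\big(n_0(\lambda)-n_*(\lambda)\big).
\end{equation}

We bound the last term by a choice of potential, using that $n_0(\lambda)$ is the least nullity over all $t\in\R^J$. The grids are connected, so $H(t)-H(0)$ ranges over all potentials $\sum_xa_x\Pi_x$ whose coefficients sum to zero on each $G_{z_i}$. Choose such coefficients on the sets $G_{z_i}\cap B(z_i,2)$, in such a way that no nonempty proper subset of one of these sets has zero sum. No unit ball contains a whole set, so the resulting potential $\phi$ is nonzero exactly on $U_1$. A second admissible potential is $\psi=\sum_i\sum_{x\in G_{z_i}}(\Pi_x-\Pi_{z_i})$, which is positive on $U_2\setminus U_1$ and zero outside $U_2$.

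Consider the principal submatrix of $H(0)+\tau\psi-\lambda$ on $X'\cap(\Lambda\setminus U_1)$, a set on which $\psi\ge0$. By symmetry, null vectors $g,g'$ for two different real values of $\tau$ satisfy $\langle\sqrt\psi\,g,\sqrt\psi\,g'\rangle=0$. So for all but finitely many $\tau$, every null vector vanishes on $U_2$. Fix such a $\tau$ and use the potential $\tau\psi+\tau'\phi$ in $M$. Divide each row $v\in(D\cap U_1)\setminus V$ by $\tau'\phi(v)$, and let $\tau'\to\infty$. No other row depends on $\tau'$, because the columns in the balls $B(z_i,1/2)$ are absent. The limiting matrix has nullity at least $n_0(\lambda)$, and its equations, at points of $X'$, are
\[
g=0\ \text{ on }U_1\setminus V,\qquad F_g=0\ \text{ on }\bigcup_iB(z_i,\tfrac12)\setminus V,\qquad(H(0)+\tau\psi-\lambda)g=0\ \text{ on }\Lambda\setminus U_1 .
\]
By (iii), the restrictions of the solutions to $U_1$ form a space of dimension at most $m\rho^{3/4}$. A solution that vanishes on $U_1$ vanishes on $U_2$ by the choice of $\tau$. It then satisfies the rows of $M$ in $U_1$ trivially, so it is counted in $n_*(\lambda)$. Therefore
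\begin{equation}\label{eq:generic}
n_0(\lambda)-n_*(\lambda)\le m\rho^{3/4}\qquad\text{for all }\lambda\in\R .
\end{equation}

For the middle term in Eq.~(\ref{eq:split}), reveal the $t_j$ in order, and let $I_j=n_j(\lambda)-n_{j-1}(\lambda)\ge0$. Over the field of rational functions in $t_{j+1},\dots,t_J$, take a largest minor of $M$ that is not identically zero in $t_j$. By (ii) it has degree at most $b$ in $t_j$, and where the rank falls by $I$ it has a zero of order at least $I$. Thus the sum of $I_j$ over all possible values of $t_j$ is at most $b$. No value has probability above $C\rho^{-1/4}$, so $\E[e^{I_j/b}\mid t_1,\dots,t_{j-1}]\le1+C\rho^{-1/4}$. Since $CJ\rho^{-1/4}\le m$ and $\sigma/b\ge c\rho^{1/(8d^2)}$, for every $j\ge0$ and every $\lambda$ determined by $t_1,\dots,t_j$ we obtain
\begin{equation}\label{eq:mart}
\Prob\big(n_J(\lambda)-n_j(\lambda)>m\sigma\mid t_1,\dots,t_j\big)\le e^{m-m\sigma/b}\le e^{-m\rho^c}.
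\end{equation}
Apply this to $\lambda_*$ with $j=0$, and for each $j$ to all values that are exceptional for $n_j$. These are at most $1+(J+1)|X\cap\Lambda|$ events. As $\E|X\cap\Lambda|=\rho\vol(\Lambda)$, their total probability is at most $\vol(\Lambda)e^{-m\rho^c}$ after decreasing $c$.

Suppose that none of them occurs. If $\lambda$ is never exceptional, or is exceptional at $j=0$, then $n_J(\lambda)-n_0(\lambda)\le m\sigma$. If it is first exceptional at $j\ge1$, then
\[
n_J(\lambda)-n_0(\lambda)=\big(n_J(\lambda)-n_j(\lambda)\big)+I_j+\big(n_{j-1}(\lambda_*)-n_0(\lambda_*)\big)\le2m\sigma+b .
\]
With Eqs.~(\ref{eq:split}) and (\ref{eq:generic}), this proves Eq.~(\ref{eq:dim}).

For the second step we condition differently, on the vertices outside the balls $B(z_i,\eps)$ and on the number of vertices in each ball. Label the vertices inside the balls. Their positions are independent and uniform. A vertex outside $V$ is adjacent to all or none of the vertices in each ball, so the rows of $\Lap$ outside $V$ are now fixed, and so is the validity of Eq.~(\ref{eq:dim}). We may assume that this equation holds, together with the following consequences of (a): $|X\cap\Lambda'|\le m\rho^2$, the counts in $B(z_i,10d)$ and $B(z_i,\eps)$ obey (R1), and (R2) holds at $z_i$ for sets $T$ outside $B(z_i,\eps)$.

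Let $f$ be as in (b). We may set it to zero outside $\Lambda\cup\Lambda'$. The set $P=\supp f\setminus D$ has at most $2m\sigma$ elements, chosen from at most $2m\rho^2$ labeled vertices, so there are at most $\rho^{4m\sigma}$ possibilities for it. Fix one. Let $y_1,\dots,y_\ell$ be the vertices in the balls $B(z_i,\eps)$ that are not in $P$. Since $\sigma\le C\rho\eps^{2d}$, we have $\ell\ge cm\rho\eps^d$. Let $K_j(\lambda)$ be the space of $g$ supported in $(X\cap D)\cup P$ such that
\[
(\Lap-\lambda)g=0\ \text{ on }X\cap(\Lambda\setminus V),\qquad F_g(y_1)=\dots=F_g(y_j)=0 .
\]
It is determined by the positions of $y_1,\dots,y_j$, because vertices in the same ball are always adjacent and vertices in different balls never are. The added equations involve only values in $U_0$. By Eq.~(\ref{eq:dim}), for each $\lambda$ the dimension of $K_j(\lambda)$ can therefore fall at no more than $4m\sigma+|P|\le6m\sigma$ steps.

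Call step $j$, with $y_j\in B(z_i,\eps)$, \emph{live} for $\lambda$ if some $g\in K_{j-1}(\lambda)$ has at least $\sigma\eps^{-2d}$ nonzero values in $A(z_i,\eps/2)$. Such a $g$ can be chosen before $y_j$ is revealed. Its values inside $B(z_i,\eps)$ add only a constant to $F_g$ on that ball. Apply (R2) with $q=\sqrt\rho$ to the rest of its support in $B(z_i,2)$. At least half of its support points in the shell then have $\sum_{u'}\kappa(u,u')\le C\rho$. Lemma~\ref{lem:vol}, with $a=\eps$ and $w=c\eps^{d-1}/\rho$, shows that $F_g(y_j)\ne0$ with conditional probability at least
\[
p=c\,\sigma\eps^{-d-2}/\rho ,
\]
and in that case the dimension falls. Let $\ell'=\lfloor\ell/2\rfloor$. At a live step the conditional expectation of $2^{\dim K_j-\dim K_{j-1}}$ is at most $1-p/2$. Hence, for a value of $\lambda$ fixed before a given run of $\ell'$ consecutive steps, the probability that all of them are live is at most
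\begin{equation}\label{eq:live}
2^{6m\sigma}(1-p/2)^{\ell'}\le e^{-cm\sigma\eps^{-2}} .
\end{equation}

Now $f\in K_\ell(\lambda)$, so every step is live for its eigenvalue $\lambda$. If $\lambda$ is exceptional for $K_{\ell'}$, it belongs to a list of at most $|X\cap\Lambda|$ values known after $\ell'$ steps, and Eq.~(\ref{eq:live}) applies to the next $\ell'$ steps. Otherwise $\dim K_{\ell'}(\lambda)=\dim K_{\ell'}(\lambda_*)$. For $u\in\supp f$, the extra equation $g(u)=0$ lowers the nullity at $\lambda$, and hence also at $\lambda_*$, where nullities are smallest. So a generic vector in $K_{\ell'}(\lambda_*)$ is nonzero on all of $\supp f$, and the first $\ell'$ steps are live for $\lambda_*$. The conditional probability of (b) is thus at most
\[
\rho^{4m\sigma}\,\big(1+|X\cap\Lambda|\big)\,e^{-cm\sigma\rho^{20\gamma}} .
\]
Taking expectations completes the proof.
\end{proof}

To apply the proposition we have to find fronts. Given a function with support $S$, call a point $x$ of space \emph{thin} if $|S\cap B(x,1)|\le\rho^{1-4\beta/3}$. Put $\sigma_j=\rho^{1-\beta}\eps^{4dj}$.

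\begin{lemma}\label{lem:find}
Let $R$ be fixed, with $40d\gamma(3R+1)\le\beta/4$. Suppose that $x$ is thin and that $S_0\subset S\cap B(x,R)$ has at least $\rho^{1-\beta}$ points. Then there is a sequence of points of $B(x,R)$, none of them thin, that starts in $S_0$, has steps shorter than $2$, and ends within distance $2$ of a $\sigma_j$-front, for some $1\le j\le3R+1$. For these $j$ we have $\sigma_j\ge\rho^{1-5\beta/4}$.
\end{lemma}

\begin{proof}
The last assertion is the assumption on $\gamma$. Suppose that $j\le3R$ and that $S_j\subset S\cap B(x,R)$ has at least $\sigma_j$ points. By the pigeonhole principle there is $u_j\in S_j$ with
\[
|S_j\cap B(u_j,\eps/4)|\ge c\eps^d\sigma_j\ge\sigma_{j+1}\eps^{-2d}>\rho^{1-4\beta/3}.
\]
So $u_j$ is not thin, and $|u_j-x|\ge1-\eps/4$. Move a unit distance from $u_j$ toward $x$, and choose a site $z$ within $\eps/4$ of the point reached. Then $B(u_j,\eps/4)\subset A(z,\eps/2)$. Either $z$ is a $\sigma_{j+1}$-front, or $S_{j+1}=S\cap B(z,1/2)$ has more than $\sigma_{j+1}$ points. The points of $S_{j+1}$ are at distance less than $2$ from $u_j$ and at most $|u_j-x|-1/3$ from $x$. The second alternative can thus occur at most $3R$ times.
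\end{proof}

A Peierls argument now handles supports of unbounded size. Tile $\R^d$ by closed cubes of side $100d$, called \emph{blocks}. A block is \emph{heavy} for an eigenvector if it contains at least $\rho^{1-\beta}$ points of its support.

\begin{lemma}\label{lem:peierls}
The probability that a given block is heavy for some finitely supported eigenvector is at most $e^{-\rho^c}$.
\end{lemma}

\begin{proof}
Let $f$ be such an eigenvector. Call a block \emph{bad} if it is heavy or contains an irregular site. Mark the bad blocks and all blocks touching them. Let $\mathcal K$ be the cluster of marked blocks, connected through touching, that contains the given block. Irregular sites are rare by Lemma~\ref{lem:reg} and have finite range of dependence, so the blocks marked on their account almost surely form finite clusters. Only finitely many blocks are heavy, so $\mathcal K$ is finite.

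Call a block \emph{exterior} if it is joined to infinity by a face-to-face path of blocks avoiding $\mathcal K$. Let $\Lambda$ be the union of all other blocks, and let $\Gamma$ be the set of exterior blocks touching $\mathcal K$. For any finite $\mathcal K$ connected through touching, the set $\Gamma$ so defined is connected~\cite{Kesten,Timar}. Put $n=|\Gamma|$. Every coordinate ray from a block of $\mathcal K$ meets $\Gamma$, so $\Lambda$ and $\Gamma$ lie within distance $Cn$ of the given block. The boundary $\partial\Lambda$ consists of faces of blocks in $\Gamma$. There are therefore at most $C^n$ possible pairs $(\Gamma,\Lambda)$, and $\vol(\Lambda)\le Cn^d$.

The blocks of $\Gamma$ are unmarked, so no block touching $\partial\Lambda$ is bad. By Eq.~(\ref{eq:shrink}) with $R=1$ and $s=2^d\rho^{1-\beta}$, every point within distance $20d$ of $\partial\Lambda$ is thin. Together with (R1), this gives
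\begin{equation}\label{eq:collar}
|\supp f\cap\Lambda'|\le Cn\rho^{1-4\beta/3},\qquad|X\cap\Lambda'|\le Cn\rho .
\end{equation}

Now take $R=300d^{3/2}$, and call a block of $\Gamma$ \emph{clean} if all sites within distance $R+3$ of it are regular. For fixed $\Gamma$, finite range dependence bounds the probability that at least half of its blocks are not clean by $2^ne^{-cn\rho^c}$. A clean block touches a block of $\mathcal K$ at some point $x\in\partial\Lambda$. The latter block equals or touches a bad block, which lies in $\Lambda\cap B(x,R)$ and so must be heavy. Apply Lemma~\ref{lem:find} with $S_0$ the part of the support in this heavy block. The sequence it provides never comes within distance $20d$ of $\partial\Lambda$, and therefore stays in $\Lambda$. It leads to a front $z\in B(x,R+2)$ such that $B(z,10d)\subset\Lambda$ and all sites within distance one of $z$ are regular.

If at least half of the blocks of $\Gamma$ are clean, we can thus select $m=\lceil cn\rceil$ fronts with a common value $\sigma_j$ and with disjoint balls $B(z_i,10d)$. Given $\Gamma$, the number of possible selections is at most $C^n\rho^m$. By Eq.~(\ref{eq:collar}), conditions (a) and (b) of Proposition~\ref{prop:front} hold. The required probability is at most
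\[
\sum_{n\ge1}C^n\Big(e^{-cn\rho^c}+n^d\rho^{\lceil cn\rceil}e^{-\lceil cn\rceil\rho^c}\Big),
\]
which gives the claim after decreasing $c$.
\end{proof}

It remains to examine sparse supports. Put $h=\rho^{-1+61\gamma}$, and call two distinct vertices \emph{close} if their distance is at most $h$. Call a vertex $o$ \emph{anomalous} if it is close to some $o'$ and, in addition, one of the following holds.
\begin{itemize}
\item[(A1)] Some vertex in $B(o,4)$ is close to two others.
\item[(A2)] Some vertex $y\in A(o,h)$ is close to another vertex.
\item[(A3)] There are a vertex $y\in A(o,h)$ and a close pair $u,u'$, disjoint from $\{o,o',y\}$, with $u\in A(y,h)$.
\end{itemize}
In (A1), either the triple is disjoint from $\{o,o'\}$, or two other vertices lie within distance $3h$ of $o$. With $\theta=\rho h^d$, the Mecke formula bounds the expected number of anomalous vertices per unit volume by
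\begin{equation}\label{eq:anom}
C\rho\,\theta^2\big(1+\rho\theta+\rho h+(\rho h)^2\big)\le C\rho^{\,3-2d+183d\gamma}.
\end{equation}

\begin{lemma}\label{lem:pairs}
Let $R_\gamma=7+4\lceil1/\gamma\rceil$. Let $f$ be an eigenvector with support $S$, and let $o\in S$ not be anomalous. Suppose that all sites in $B(o,R_\gamma)$ are regular and that $|S\cap B(o,R_\gamma)|\le\rho^{1-\beta/2}$. Then $o$ is close to exactly one vertex $o'$, this vertex is its twin, and $f(o')=-f(o)$.
\end{lemma}

\begin{proof}
For $\rho^{18\gamma}\le s\le\rho^{1-\beta/2}$ we have $\Psi(s)\le2\rho^{-2\gamma}s$. Each application of Eq.~(\ref{eq:shrink}) in this range thus gains a factor $\rho^{-\gamma}$ and reduces the radius by $4$. It follows that $|S\cap B(o,7)|\le\rho^{18\gamma}$.

Let $u\in S\cap B(o,3)$ and $\rho^{-1+20\gamma}\le w\le\rho^{-1/2}$, and suppose that no point of $S$ has distance from $u$ in $(w/2,\,w\rho^{20\gamma}]$. We claim that
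\begin{equation}\label{eq:sum}
\sum_{|u'-u|\le w/2}f(u')=0 .
\end{equation}
Choose a site $z$ with $u\in A(z,1/20)$. By Eq.~(\ref{eq:area}), the shells $A(u',2w)$ around the points $u'\in S\cap B(z,2)$ not included in the sum cover an area at most $C\rho^{18\gamma}(\rho^{-20\gamma}+\rho^{-1/4})=o(1)$ of $\partial B(u,1)$. Draw radial segments through the uncovered points, as in Lemma~\ref{lem:vol} with $a=1/10$. On the innermost and outermost quarters of each segment $F_f$ is constant, with values differing by the sum in Eq.~(\ref{eq:sum}). If the sum were nonzero, $F_f$ would be nonzero on a subset of $B(z,1/10)$ of volume at least $cw>\rho^{19\gamma-1}$, contrary to (R3).

Taking $w=\rho^{-1+20\gamma}$ shows that each $u\in S\cap B(o,3)$ has another point $u'\in S$ within distance $\rho^{-1+40\gamma}$, since otherwise $f(u)=0$. In particular $o$ is close to some $o'\in S$, so (A1)--(A3) all fail. As (A1) fails, Eq.~(\ref{eq:sum}) applies with $w=2\rho^{-1+40\gamma}$. Thus $S\cap B(o,3)$ is covered by disjoint close pairs on which $f$ takes opposite values.

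If $o$ and $o'$ were not twins, some vertex $y\in A(o,h)$ would be adjacent to exactly one of them. As (A2) fails, $y\notin S$, and hence $F_f(y)=0$. The pair $o,o'$ contributes $\pm f(o)\ne0$ to $F_f(y)$, so another pair has exactly one member in $B(y,1)$. This is (A3), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
By Lemmas~\ref{lem:reg} and \ref{lem:peierls}, outside an event of probability $e^{-\rho^c}$, the regularity and size assumptions of Lemma~\ref{lem:pairs} hold for all finitely supported eigenvectors and all $o\in[0,1]^d$. An eigenvector that is constant on Type-I orbits cannot take opposite nonzero values at twins, so every vertex of its support in $[0,1]^d$ is then anomalous. The Mecke formula and Eq.~(\ref{eq:anom}), with the Cauchy--Schwarz inequality on the excluded event, give
\[
p_*\le C\rho^{\,2-2d+183d\gamma}+Ce^{-\rho^c/2}.
\]
Choose $183d\gamma\le\eta$ and apply Lemma~\ref{lem:reduce}. The total weight follows from Eq.~(\ref{eq:muI}). So does the envelope, because the total variation distance between $\Poi(k)$ and $\Poi(k-a)$ is at most $Ca/\sqrt k$, and $\rho\Delta(x)$ has bounded mean under the normalized weight $e^{-\rho\Delta(x)}$.
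\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Take $X$ on the torus of side $1/r$, with $\rho=Nr^d$. Apply Lemma~\ref{lem:reg} at every site, and Proposition~\ref{prop:front} with $m=1$ and $\Lambda$ the whole torus. Outside an event of probability $e^{-\rho^c}$, all sites are regular and no eigenvector has a $\sigma_j$-front with $j\le3R+1$, where $R=\sqrt d/r$. By Eq.~(\ref{eq:anom}), the probability that there is an anomalous vertex is $o(N^{-1/2})$ when $\gamma$ is small.

Exclude these events, and let an eigenvector $f$ vanish on $B(x,1)$. Then $x$ is thin, so $|\supp f|<\rho^{1-\beta}$ by Lemma~\ref{lem:find}. By Lemma~\ref{lem:pairs}, the support splits into pairs of twins with opposite values, as asserted. The expected number of twin pairs is $O(N^{2-d})$, by the calculation leading to Eq.~(\ref{eq:muI}), and this is $o(N^{-1/2})$ for $d\ge3$. Finally, conditioning on $|X|=N$ multiplies probabilities by at most $C\sqrt N$.
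\end{proof}

These results have a direct meaning for dynamics. It was noted in Ref.~\cite{NGB} that modes confined to an orbit are out of reach of a controller placed elsewhere. Theorem~\ref{thm:int} gives the converse. For diffusion $\dot f=-\Lap f$ driven by independent inputs at a set of vertices, the orthogonal complement of the reachable states is spanned by the eigenvectors that vanish on that set~\cite{Hautus}. In the setting of that theorem, with probability tending to one, the vertices in any one ball of radius $r$ therefore control the entire network when $d\ge3$, and miss only modes of Type-I orbits when $d=2$. This concerns exact reachability and gives no bound on the size of the inputs.

In summary, for Euclidean RGGs of large mean degree in two or more dimensions, the Type-I orbits determine both the weight and the envelope of the discrete part of the limiting Laplacian spectrum to leading order. Once their eigenvalues are removed, what remains is continuous apart from a weight $O(k^{2-2d+\eta})$. The argument needs large $k$, so it says nothing about the vicinity of the percolation threshold, and it does not decide whether the continuous part has a density.

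\end{document}
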